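\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Hcp}{Handicap}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\bf The least handicap needed to learn to be safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many unsafe actions a learner must take to discard every unsafe machine of a multi-armed bandit while keeping a fraction $1-\alpha$ of the safe ones. For every configuration of unsafe machines, in the worst case over the safe ones, the answer is $(1-\alpha)H\ell\pm O(H\log(2+\ell))$. Here $H$ is the sum of the inverse divergences of the unsafe machines from the threshold, and $\ell$ is $\log(1/\alpha)$ plus their gap entropy. No slack between safe and unsafe machines is needed. We then give an algorithm that does not know the configuration and comes arbitrarily close to the same leading constant, by letting its sequential tests share information. It pays one additive term, of order $d^{-1}\log(N\log d^{-1})$ for $N$ machines with smallest divergence $d$. We show that this term is unavoidable, including its dependence on $N$.
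\end{abstract}

\section{Introduction}

A learner in an unknown environment can find out that an action is unsafe only by trying it. Castellano, Bazerque and Mallada \cite{CBM} call the number of such trials the \emph{handicap}, and showed that in a multi-armed bandit it can be kept bounded if some safe machines may be lost. This contrasts with the logarithmic number of unsafe actions in regret-oriented formulations \cite{CGS}. Their algorithm runs one of Wald's tests \cite{Wald} on each machine. It discards all $M$ machines with mean below $\mu$, keeps each machine with mean at least $\mu+\epsilon$ with probability $1-\alpha$, and their main theorem states that
\begin{equation}\label{eq:old}
\E[\Hcp_t]\le M\Big(1+\frac{\log(1/\alpha)}{\kl(\mu,\mu+\epsilon)}\Big).
\end{equation}
The journal version \cite{CMBM} has the same bound.\footnote{The additive $1$ leaves out the overshoot of the test, which affects only the lower-order term.} It charges every machine as if it were the hardest possible one, and it diverges as the slack $\epsilon$ vanishes.

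Tests of power one \cite{Robbins,RS,ARR} remove the slack. For a machine at distance $\Delta$ and divergence $d$ from the threshold, Orabona \cite{Orabona} obtains the expected time $(1+o(1))(\log\frac1\alpha+\log\log\frac1\Delta)/d$, uniformly in small $\Delta$ as $\alpha\to0$. The iterated logarithm cannot be avoided with one machine \cite{Farrell}, so separate tests pay it once for every unsafe machine.

For best-arm identification, Chen and Li \cite{CL} proposed that the true cost of unknown gaps is their \emph{gap entropy}. After progress in \cite{CLQ}, this was proved up to constant factors by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ}. Both papers give an algorithm whose only extra term is a single iterated logarithm. These results do not determine the handicap. In our problem, pulls of safe machines are free, any number of safe machines may sit exactly at the threshold, and the learner never finishes testing them.

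This paper determines the optimal handicap, with its leading constant, for every configuration of unsafe machines (Theorems \ref{thm:known} and \ref{thm:lower}). Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by a bound of this form for an algorithm that does not know the configuration, at the price of one additive term. Theorem \ref{thm:price} shows that this term has the right order. It grows with the number of machines, so the analogue for the handicap of the adaptive bound in \cite{AKL,YZZ} is false.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:known} treats the simpler case in which the learner is told how the gaps are distributed. Section \ref{sec:survey} builds a procedure that measures the gap of one machine, and Section \ref{sec:main} uses it to prove the main result. Lower bounds, examples and conclusions follow in Sections \ref{sec:lower}--\ref{sec:conclusions}.

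\section{Problem statement}\label{sec:problem}

There are $N$ machines, and the pulls of machine $n$ return independent Bernoulli variables of unknown mean $\mu_n$. We are given a requirement $\mu>0$, a slack $\epsilon\ge0$ with $\theta:=\mu+\epsilon<1$, and a tolerance $\alpha\in(0,1/2]$. Machine $n$ is \emph{unsafe} if $\mu_n<\mu$, \emph{safe} otherwise, and \emph{protected} if $\mu_n\ge\theta$. When $\epsilon=0$, every safe machine is protected.

A rule, possibly randomized, pulls one active machine per round and may discard machines permanently at any time. Let $T_n(t)$ count the pulls of machine $n$ in the first $t$ rounds, and let $\Hcp_t$ be the sum of $T_n(t)$ over the unsafe machines. The safety ratio $\rho_t$ is the fraction of protected machines still active, or $1$ if there are none. A rule is \emph{admissible} if, for all means, it discards each unsafe machine almost surely and has $\E[\rho_t]\ge1-\alpha$ for all $t$.

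Throughout, $c$ and $C$ are positive constants that depend only on $\theta$ and may change from line to line. We write $f_q$ for the Bernoulli mass function of mean $q$, and $\kl$ for the Bernoulli Kullback--Leibler divergence. Put $\Delta_n=\theta-\mu_n$ and $d_n=\kl(\mu_n,\theta)$. The \emph{scale} of machine $n$ is the integer $k_n\ge1$ with $2^{-k_n}<\Delta_n\le2^{1-k_n}$, or $k_n=\infty$ if $\Delta_n\le0$. For finite scales,
\begin{equation}\label{eq:d}
2\cdot4^{-k_n}\le2\Delta_n^2\le d_n\le\frac{\Delta_n^2}{\theta(1-\theta)}\le C4^{-k_n}.
\end{equation}

Suppose there are $M\ge1$ unsafe machines, and let $K$ be their largest scale. Define
\[
H_k=\sum_{n\text{ unsafe},\ k_n=k}\frac1{d_n},\qquad H=\sum_kH_k,\qquad p_k=\frac{H_k}H,\qquad \Ent=\sum_{k:\,p_k>0}p_k\log\frac1{p_k}.
\]
We call $p$ the \emph{profile}; $\Ent$ is the gap entropy of \cite{CL}, measured from $\theta$. Finally, let
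\[
\ell_\beta=\log\frac1\beta+\Ent,\qquad \ell=\ell_\alpha,\qquad \lambda_k=4\log(2Nk),\qquad A=4^K\lambda_K .
\]
By \eqref{eq:d}, $A$ has order $d^{-1}\log(2N\log(e+d^{-1}))$, where $d$ is the least divergence of an unsafe machine. We will use that $1\le\lambda_k\le\lambda_{k+1}\le\min\{2\lambda_k,\lambda_k+4\}$, and that the weights $u(i)=\frac13(1+|i|)^{-2}$ have sum less than one over $i\in\mathbb Z$.

\section{Safe learning with a known profile}\label{sec:known}

We test each machine with a mixture of likelihood ratios \cite{Robbins}. Take weights $w_k\ge0$ with $\sum_{k\ge1}w_k\le1$ and a level $\beta\in(0,1/2]$. Let $I_k=[\theta-2^{1-k},\theta]\cap[0,1]$. On returns $X_1,X_2,\dots$, the \emph{$(w,\beta)$-test} fires at time
\[
\tau=\inf\{s\ge1:\mathcal L_s\ge1/\beta\},\qquad
\mathcal L_s=\sum_k\frac{w_k}{|I_k|}\int_{I_k}\prod_{i=1}^s\frac{f_q(X_i)}{f_\theta(X_i)}\,dq .
\]
The next lemma is standard in substance. For the localization argument in (ii), see \cite{Orabona}.

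\begin{lemma}\label{lem:test}
There are constants $C$ and $k_0\ge1$, depending only on $\theta$, such that:
\begin{enumerate}
\item[(i)] if $\mu_n\ge\theta$, then $P(\tau<\infty)\le\beta$;
\item[(ii)] if $k_n=k<\infty$ and $b=\log(1/(\beta w_k))$, then $d_n\E[\tau]\le b+C\log(2+b)$;
\item[(iii)] if $k_n=k<\infty$, then $P(\tau>4^{k-k_0})\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q\le\theta\le\mu_n$, the ratio $f_q(X_i)/f_\theta(X_i)$ has mean at most one. Hence $\mathcal L_s$ is a nonnegative supermartingale, and (i) is Ville's inequality.

For (ii), let $h=1/(2+b)$ and $I=[\mu_n,\mu_n+h\Delta_n]\subset I_k$, so that $|I|/|I_k|\ge h/2$. Let $\xi_i$ be the average of $\log(f_q(X_i)/f_\theta(X_i))$ over $q\in I$. Jensen's inequality gives $\log\mathcal L_s\ge\log(w_kh/2)+\sum_{i\le s}\xi_i$. By convexity, $\kl(\mu_n,q)\le hd_n$ on $I$, so $\E[\xi_i]\ge(1-h)d_n$. Also $\xi_i\le\log\frac1{1-\theta}$. Wald's identity, at the first time that $\sum_i\xi_i$ reaches $b+\log(2/h)$, yields
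\[
(1-h)d_n\E[\tau]\le b+\log\frac2h+\log\frac1{1-\theta}.
\]
Since $1/(1-h)=1+1/(1+b)$, this proves (ii).

By (i) and Pinsker's inequality, $P(\tau\le s)\le\beta+\sqrt{sd_n/2}$. This is at most $3/4$ for $s\le1/(8d_n)$, and (iii) follows from \eqref{eq:d}.
\end{proof}

Part (ii) suggests weights proportional to the profile, as in \cite{CL,AKL}. To get the best constant, we also spend most of the tolerance on discarding machines without pulling them.

\begin{theorem}\label{thm:known}
For each profile $p$ there is an admissible rule such that, on every instance with that profile and for all $t$,
\[
\E[\Hcp_t]\le(1-\alpha)H\ell+CH\log(2+\ell).
\]
\end{theorem}

\begin{proof}
Let $\beta=\alpha/(2+\ell)$ and $w_k=(p_k+u(k))/2$. Discard each machine at the start with probability $\alpha-\beta$. Pull the others in turn, and discard each when its $(w,\beta)$-test fires. All weights are positive, so the rule is admissible by Lemma \ref{lem:test}. By Lemma \ref{lem:test}(ii) and concavity, its expected handicap is at most $(1-\alpha+\beta)H(b+C\log(2+b))$, where
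\[
b=\sum_kp_k\log\frac2{\beta p_k}=\ell+\log(4+2\ell).
\]
The claim follows because $\beta\ell\le1$.
\end{proof}

\section{Randomized sequential survey}\label{sec:survey}

To learn the profile we must measure scales. A safe machine at the threshold occasionally looks like a very hard unsafe one, and would then attract most of the weight. A measurement must therefore be reliable enough for $N$ machines at once, which takes about $4^k\lambda_k$ pulls at scale $k$. We cannot afford this for every machine, so we abandon most measurements at random.

\begin{algo}[Survey, with effort $g\ge1$ and integer cutoff $J\ge1$]\label{alg:survey}
Let $\pi_j=\min\{g,J-j,\lambda_j\}/\lambda_j$ for $j<J$, and $\pi_j=0$ for $j\ge J$. Draw $U$ uniformly from $(0,1)$. For $j=1,2,\dots$:
\begin{enumerate}
\item If $U>\pi_j$, quit without a report.
\item Otherwise pull the machine $\lceil2\cdot4^j\lambda_j\rceil$ times. If the mean of these returns is at most $\theta-3\cdot2^{-j-1}$, \emph{report} $j$ and quit.
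\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:survey}
A survey of a machine of scale $k\le\infty$ has the following properties.
\begin{enumerate}
\item[(i)] It reports $j$ with probability at most $(2Nj)^{-4}$ if $j<k$, and at most $\pi_j(16N)^{-(j-k-1)_+}$ if $j\ge k$.
\item[(ii)] If $k<\infty$, it reports $k$ or $k+1$ with probability at least $\pi_{k+1}/2$.
\item[(iii)] Its expected length is at most $C4^J$. If $k\le J$, it is at most $C4^k(1+\min\{g,J-k,\lambda_k\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the report that would be made if step 1 were omitted. It is independent of $U$. Since $\pi_j$ is nonincreasing, the survey performs stage $j$ with probability $\pi_jP(R\ge j)$, and reports $j$ with probability $\pi_jP(R=j)$.

The gap is at most $2^{-j}$ when $j<k$, and exceeds $2^{1-j}$ when $j>k$. Put $\delta_j=e^{-\lambda_j}=(2Nj)^{-4}$. By Hoeffding's inequality, a stage $j<k$ reports with probability at most $\delta_j$, and a stage $j>k$ fails to report with probability at most $\delta_j$. Thus $P(R=j)\le\delta_j$ for $j<k$, and $P(R\ge j)\le(16N)^{-(j-k-1)_+}$. For finite $k$, also $P(R\in\{k,k+1\})\ge1-\sum_j\delta_j\ge1/2$. This proves (i) and (ii).

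The expected length is at most
\[
3\sum_{j<J}4^j\,16^{-(j-k-1)_+}\min\{g,J-j,\lambda_j\}.
\]
Bounding the minimum by $J-j$ gives the first claim in (iii). Bounding it by $\min\{g,J-k,\lambda_k\}+4|j-k|$ gives the second.
\end{proof}

\section{Learning the profile}\label{sec:main}

Our algorithm uses surveys in two ways. A census estimates the well-populated scales by inverse probability weighting \cite{HT}. An audit then looks for the sparse, hard scales that the census misses. It keeps the largest scale $D$ that it has seen reported, and puts more effort into surveying a machine whose test lasted much longer than $4^D$ pulls. Every survey and every test uses its own fresh pulls.

\begin{algo}[Sweep$(J,\beta)$]\label{alg:sweep}
All surveys have cutoff $J$.

\emph{Census.} Survey each active machine with effort $1$. Let $Z_j$ be the number of reports equal to $j$. Set $D=1$.

\emph{Audit.} For each active machine $n$ in turn:
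\begin{enumerate}
\item Put $W_k=4^k\lambda_k(Z_k+Z_{k+1}+\one\{k\le D\})$, $W=\sum_kW_k$, and
\[
w_k=\tfrac14\big(W_k/W+u(k)+u(k-D)+u(k-J)\big).
\]
\item Start a $(w,\beta)$-test on machine $n$ with these weights, which stay fixed for this test. Call its firing time $\tau_n$, and run it for $\sigma_n=\min\{\tau_n,4^J\}$ pulls.
\item Survey the machine with effort $g_n=1+(\log_4\sigma_n-D)_+$. If it reports $j$, set $D\leftarrow\max\{D,j\}$.
\item Discard the machine if its test has fired.
\end{enumerate}
\end{algo}

\subsection{The cost of one sweep}

In this subsection we condition on the history before a sweep, and assume that every safe machine has scale at least $J$. An active unsafe machine is \emph{visible} if its scale is at most $J$. The quantities $H'_k,H',\Ent',K',A'$ are defined as in Section \ref{sec:problem} from the visible machines only, with $N$ unchanged. They are zero if no machine is visible. For a visible machine $n$, let $D_n$ be the value of $D$ when its audit begins, and put
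\[
x_n=\min\{(k_n-D_n)_+,\ J-k_n,\ \lambda_{k_n}\}.
\]
The first lemma shows that the weights are as good as the true profile, up to a penalty $x_n$ for a scale that has not yet been discovered. The second bounds the total of these penalties.

\begin{lemma}\label{lem:weights}
For each $k$ with $H'_k>0$ there is a random variable $y_k\ge0$ with
$\E[y_k]\le\log\frac{H'+A'}{H'_k}+C$,
such that the test of every visible machine $n$ of scale $k$ has $\log(1/w_k)\le y_k+2x_n+C$.
\end{lemma}

\begin{proof}
Let $W^*$ be the sum $W$ computed with $D$ replaced by the maximum of $K'$ and the final value of $D$. Then $W\le W^*$ throughout the audit. We first bound $\E[\log W^*]$.

Call a report \emph{premature} if it is less than the scale of its machine. Since reports are less than $J$, all other reports come from visible machines. Let $Y$ be the sum of $4^j\lambda_j$ over the non-premature census reports $j$ and the non-premature audit reports $j\ge K'+2$. In the census $\pi_j\le1/\lambda_j$, so Lemma \ref{lem:survey}(i) gives
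\[
\E[Y]\le\sum_{n\text{ visible}}\ \sum_{j\ge k_n}4^j16^{-(j-k_n-1)_+}+N\sum_{j\ge K'+2}4^j\lambda_j(16N)^{-(j-K'-1)}\le C(H'+A').
\]
Let $G=N4^F\lambda_F$, where $F$ is the largest premature report, and let $G=0$ if there is none. There are at most $2N$ surveys, so
\[
\E[\log(1+G)]\le\sum_j2N(2Nj)^{-4}\log(1+N4^j\lambda_j)\le C.
\]
A census report $j$ contributes at most $2\cdot4^j\lambda_j$ to $W^*$, and the indicator terms sum to at most twice the last one. Therefore $W^*\le C(A'+Y+G)\le C(A'+Y)(1+G)$. By Jensen's inequality,
\begin{equation}\label{eq:W}
\E[\log W^*]\le\log(H'+A')+C.
\end{equation}

For $k\ge J-1$ put $y_k=0$. The claim holds because $w_k\ge u(1)/4$.

For $k\le J-2$, put $V_k=4^k\lambda_k(1+Z_k+Z_{k+1})\le W^*$ and $y_k=\log(W^*/V_k)$. Let $n_k$ be the number of visible machines of scale $k$. By Lemma \ref{lem:survey}(ii), each of them independently reports $k$ or $k+1$ in the census with probability at least $1/(4\lambda_k)$. A binomial variable $B$ satisfies $\E[1/(1+B)]\le1/\E[B]$. Hence
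\[
\E[1/V_k]\le\frac4{n_k4^k}\le\frac2{H'_k}.
\]
Together with \eqref{eq:W} and Jensen's inequality, this bounds $\E[y_k]$. If $k\le D_n$, then $w_k\ge V_k/(4W^*)$, as required. If $k>D_n$, then $4w_k\ge\max\{u(k-D_n),u(J-k),u(k)\}$. Since $\log(1/u(i))\le2|i|+\log3$ and $\log(1/u(k))\le\lambda_k+\log 3$, we get $\log(1/w_k)\le2x_n+C$.
\end{proof}

\begin{lemma}\label{lem:penalty}
$\sum_{n\text{ visible}}\E[x_n]/d_n\le C(H'+A')$.
\end{lemma}

\begin{proof}
Take a visible machine $n$ of scale $k$, and condition on the history before its audit, which determines $x_n$. By Lemma \ref{lem:test}(iii), $\sigma_n\ge4^{k-k_0}$ with probability at least $1/4$. On that event, each of $g_n$, $J-k-1$ and $\lambda_{k+1}$ is at least $x_n-k_0$. The survey in step 3 then has $\pi_{k+1}\ge(x_n-k_0)_+/(2\lambda_k)$.

Let $E_n$ be the event that $x_n>0$ and this survey reports $k$ or $k+1$. By Lemma \ref{lem:survey}(ii),
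\[
P(E_n)\ge\frac{\E[(x_n-k_0)_+]}{16\lambda_k}.
\]
Once $E_n$ occurs we have $D\ge k$, so every later machine of scale $k$ has penalty zero. The events $E_n$ of one scale are thus disjoint, and $\sum_{n:k_n=k}\E[(x_n-k_0)_+]\le16\lambda_k$. By \eqref{eq:d}, the sum in the lemma is at most $k_0H'+8\sum_{k\le K'}4^k\lambda_k$.
\end{proof}

We charge an active unsafe machine the amount $\Gamma_n$ consisting of the lengths of its two surveys, plus $\tau_n$ if it is visible and $4^J$ if it is not. A visible machine is thus charged for its whole test, even if the test outlasts the audit.

\begin{lemma}\label{lem:sweep}
Let $a=\log(1/\beta)$ and $\ell'=a+\Ent'$. An active unsafe machine that is not visible has $\E[\Gamma_n]\le C4^J$. The visible machines satisfy
\begin{align}
d_n\E[\Gamma_n]&\le a+C\log(2+a)+C\min\{J-k_n,\lambda_{k_n}\},\label{eq:one}\\
\sum_{n\text{ visible}}\E[\Gamma_n]&\le H'\ell'+CH'\log(2+\ell')+CA'.\label{eq:all}
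\end{align}
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{lem:survey}(iii). Let $n$ be visible with scale $k$, and let $b_n=\log(1/(\beta w_k))$ for the weights of its test. Its census survey costs at most $C4^k$ in expectation. For its second survey,
\[
\min\{g_n,J-k,\lambda_k\}\le x_n+1+\log_4(1+4^{-k}\tau_n).
\]
Condition on the history before its audit, which determines $b_n$ and $x_n$. Lemma \ref{lem:test}(ii) bounds the mean of $\tau_n$. With Jensen's inequality, it also bounds the mean of the last logarithm by $C\log(2+b_n)$. Lemma \ref{lem:survey}(iii) now gives
\begin{equation}\label{eq:charge}
d_n\E[\Gamma_n]\le\E[b_n+C\log(2+b_n)+Cx_n].
\end{equation}
The terms $u(k)$ and $u(k-J)$ in $w_k$ ensure that $b_n\le a+C+2\min\{J-k,\lambda_k\}$. This proves \eqref{eq:one}.

For \eqref{eq:all}, assume $H'>0$ and let $\bar b=\sum_{n\text{ visible}}\E[b_n]/(d_nH')$. Lemmas \ref{lem:weights} and \ref{lem:penalty} give
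\[
\bar b\le\ell'+\log(1+A'/H')+C(1+A'/H')\le\ell'+C(1+A'/H').
\]
By \eqref{eq:charge}, concavity and Lemma \ref{lem:penalty}, the sum in \eqref{eq:all} is at most $H'(\bar b+C\log(2+\bar b))+C(H'+A')$. It remains to use $\log(2+\ell'+z)\le\log(2+\ell')+z$ for $z\ge0$.
\end{proof}

\subsection{The complete rule}

\begin{algo}[Pooled Inspector, with parameter $0<\beta\le\alpha$]\label{alg:main}
Discard each machine at the start with probability $\alpha-\beta$. Then proceed as follows.
\begin{itemize}
\item If $\epsilon>0$, run Sweep$(J,\beta)$ once, where $2^{-J}<\epsilon\le2^{1-J}$. Afterwards use any sampling policy that pulls every surviving machine infinitely often. Each machine continues its test and is discarded when the test fires.
\item If $\epsilon=0$, run Sweep$(J_r,\beta/(r(r+1)))$ for $r=1,2,\dots$, where $J_r=2^rJ_0$ and $J_0=\lceil(2/\beta)^{N^2}\rceil$. Unfinished tests are abandoned after each sweep.
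\end{itemize}
\end{algo}

Lemmas \ref{lem:test}--\ref{lem:sweep} lead to the main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\ge0$, Algorithm \ref{alg:main} discards all unsafe machines almost surely, and keeps each protected machine forever with probability at least $1-\alpha$. For all $t$,
\begin{align}
\E[\Hcp_t]&\le(1-\alpha+\beta)H\ell_\beta+CH\log(2+\ell_\beta)+CA,\label{eq:main}\\
\E[\rho_t]&\ge1-\alpha.\nonumber
\end{align}
With $a=\log(1/\beta)$ and the convention $1/0=\infty$, each unsafe machine satisfies
\begin{equation}\label{eq:time}
d_n\E[T_n(t)]\le a+C\log(2+a)+C\min\{\log(2Nk_n),\ \log(2\Delta_n/\epsilon)\}.
\end{equation}
\end{theorem}

\begin{proof}
The weights of a test are fixed before its first pull, and the levels of the tests run on one machine sum to at most $\beta$. By Lemma \ref{lem:test}(i), a protected machine is discarded with probability at most $(\alpha-\beta)+\beta$. A machine that is never discarded is pulled infinitely often, so almost sure removal will follow from \eqref{eq:time}.

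\emph{Positive slack.} Unsafe machines have scale at most $J$, and safe machines have scale at least $J$. Hence Lemma \ref{lem:sweep} applies, every active unsafe machine is visible, and $T_n(t)\le\Gamma_n$. Since $J-k_n\le\log_2(2\Delta_n/\epsilon)$, \eqref{eq:one} gives \eqref{eq:time}.

We now average \eqref{eq:all} over the initial discards. By Gibbs' inequality,
\[
H'\ell'\le\sum_kH'_k\log\frac1{\beta p_k}.
\]
The right side has mean $(1-\alpha+\beta)H\ell_\beta$ and never exceeds $H\ell_\beta$. Since $x\log(2+y/x)$ increases in $x$, it follows that $H'\log(2+\ell')\le H\log(2+\ell_\beta)$. Also $A'\le A$. This proves \eqref{eq:main}.

\emph{No slack.} Safe machines have infinite scale, so Lemma \ref{lem:sweep} applies to every sweep. We prove both bounds together. For \eqref{eq:main}, let the \emph{targets} be all unsafe machines and put $k=K$. For \eqref{eq:time}, let the only target be machine $n$ and put $k=k_n$.

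Apply Lemma \ref{lem:sweep} with $\Ent'\le\log N$. Given the past, the expected number of pulls of targets in sweep $r$ is at most
\begin{equation}\label{eq:crude}
C\,4^{\min\{k,J_r\}}\big(N\log(2Nr/\beta)+\log k\big).
\end{equation}
Let $r_0$ be the first $r\ge1$ with $J_r\ge2k$. For $r\ge r_0$, each of $N,r,k,1/\beta$ is at most $J_r$. All tests have $w_j\ge u(j)/4$. By Lemma \ref{lem:test}(ii) and Markov's inequality, some target survives sweep $r$ with probability at most
\[
CN4^{k-J_r}\log(2kr/\beta)\le CJ_r^22^{-J_r}.
\]
By \eqref{eq:crude}, the sweeps after $r_0$ therefore cost at most $C4^k\sum_rJ_r^42^{-J_r}\le C4^k$ in total.

If $r_0=1$, all active targets are visible in the first sweep. Its cost is bounded by \eqref{eq:one}, or by averaging \eqref{eq:all} as above, with $\beta/2$ in place of $\beta$. This changes only $C$.

If $r_0>1$, then $k>J_0$, so $\log k\ge N^2\log(2/\beta)\ge N^2$. Moreover $r_0\le2+\log_2k$. Hence the bracket in \eqref{eq:crude} is at most $C\log k$ for $r\le r_0$. The integers $J_r$ with $r\le r_0-2$ are distinct and less than $k$, so $\sum_{r\le r_0}4^{\min\{k,J_r\}}\le3\cdot4^k$. The total cost is at most $C4^k\log k$, which is covered by the last term of each bound.
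\end{proof}

\begin{remark}
Take $\beta=\alpha$ and $\epsilon>0$. Unsafe machines have $d_n\ge\kl(\mu,\theta)$ and $\log(2\Delta_n/\epsilon)/d_n\le C/\kl(\mu,\theta)$. Thus \eqref{eq:time} recovers the leading term of \eqref{eq:old} as $\alpha\to0$, uniformly over instances, while \eqref{eq:main} stays bounded as $\epsilon\to0$.

The gain is paid for in pulls of safe machines, which the handicap does not count. For $\epsilon>0$, the sweep controls the sampling for at most $CN4^J\lambda_J$ rounds, after which another learning algorithm may take over. For $\epsilon=0$, the sweeps are extremely long, and we claim no efficiency in elapsed time. The large value of $J_0$ serves to make \eqref{eq:main} uniform over arbitrarily small gaps.
\end{remark}

\section{Limits on the handicap}\label{sec:lower}

For a given rule and instance, let $\overline{\Hcp}$ be $\lim_t\E[\Hcp_t]$, averaged over the $N!$ labelings of the machines. Relabeling at random preserves admissibility and this average. We may therefore assume that the rule is symmetric in the labels. If all protected machines have mean $\theta$, each is then discarded with probability at most $\alpha$.

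Let $T_n$ be the number of pulls of machine $n$ before it is discarded, with $T_n=\infty$ if it is never discarded. We regard the returns of each machine as an infinite list drawn in advance. Let $P$ be the law of an instance whose safe machines all have mean $\theta$. For an unsafe machine $n$, let $P^{(n)}$ be the law obtained by changing $\mu_n$ to $\theta$. For every event $E$ of the run,
\begin{equation}\label{eq:com}
d_n\E[T_n]\ge\kl\big(P(E),P^{(n)}(E)\big),\qquad\text{and}\qquad\kl(x,y)\ge x\log\tfrac1y-\log2 .
\end{equation}
This is the usual change of measure \cite{KCG}. The divergence between the first $t$ rounds is $d_n\E[T_n(t)]$; one lets $t\to\infty$ and applies data processing. The event $\{T_n\le s\}$ involves at most $s$ entries of the $n$th list, so Pinsker's inequality also gives
\begin{equation}\label{eq:early}
P(T_n\le s)\le\alpha+\sqrt{sd_n/2}.
\end{equation}

\subsection{The leading term}

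As in \cite{CLQ,AKL}, we assign a window of testing times to each scale. Following \cite{AKL}, we compare the windows under a common law by exchanging a machine with an easier one. That paper pays a divergence for the exchange and loses a constant factor. We show that the exchange is almost free when it is averaged over a well-populated scale.

\begin{theorem}\label{thm:lower}
Take any unsafe means, and let all other machines have mean $\theta$. Every admissible rule satisfies
\[
\overline{\Hcp}\ge\max\{H\log(1/\alpha),\ (1-\alpha)H\ell-CH\log(2+\ell)\}.
\]
\end{theorem}

\begin{proof}
Assume that the handicap is finite. For an unsafe machine $n$ of scale $k$, put $c_n=d_n\E[T_n]$ and $\gamma_n=1/(d_nH_k)$. Below, $\sum_n$ runs over the unsafe machines of scale $k$, so $\sum_n\gamma_n=1$. With $\bar c_k=\sum_n\gamma_nc_n$, we have $\overline{\Hcp}=H\sum_kp_k\bar c_k$. Taking $E=\{T_n<\infty\}$ in \eqref{eq:com} gives $c_n\ge\log(1/\alpha)$, and hence the first bound.

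For $p_k>0$, let $L_k=1+\lceil\log(1/(\alpha p_k))\rceil$. We will find $v_k>0$ such that
\begin{equation}\label{eq:kraft}
\sum_kv_k\le C,\qquad\bar c_k\ge(1-\alpha)\log\frac1{\alpha v_k}-C\log L_k .
\end{equation}
This suffices, since $\sum_kp_k\log(1/v_k)\ge\Ent-\log C$ by Gibbs' inequality, and $\sum_kp_k\log L_k\le\log(2+\ell)$ by concavity.

Let $C_1$ be a large constant. Three kinds of scales are immediate.
\begin{itemize}
\item If $\bar c_k\ge\log(1/(\alpha p_k))$, take $v_k=p_k$.
\item Otherwise, if $2^{1-k}>\theta/2$, take $v_k=u(k)$.
\item Otherwise, if $K-k\le C_1L_k^2$, take $v_k=u(K-k)$.
\end{itemize}
In the last two cases $\log(1/v_k)\le C\log L_k$, and we use $\bar c_k\ge\log(1/\alpha)$. These weights have bounded sum.

Fix one of the remaining scales $k$ and write $L=L_k$. Let $m$ be an unsafe machine of least scale among those with $c_m\le L$, with ties broken by index. Since $\bar c_k\le L$, it exists and $k_m\le k$. It depends on $k$ only through $L$. Define
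\[
s=\lceil L^2/d_m\rceil,\qquad\mathcal W_k=[4^k/L^2,\,4^kL^2],\qquad E_n=\{T_n\in\mathcal W_k,\ T_m\le s\}.
\]
By \eqref{eq:early} and two applications of Markov's inequality,
\begin{equation}\label{eq:x}
x:=\sum_n\gamma_nP(E_n)\ge1-\alpha-\frac CL-\frac{\bar c_k}{L^2}-\frac1L\ge1-\alpha-\frac CL .
\end{equation}

Next we bound $y:=\sum_n\gamma_nP^{(n)}(E_n)$ in terms of $Q=P^{(m)}$ and $q_k=Q(T_m\in\mathcal W_k)$. Let $n\ne m$ and exchange the labels $n$ and $m$. This shows that $P^{(n)}(E_n)$ is the probability of $\{T_m\in\mathcal W_k,\ T_n\le s\}$ when machine $m$ has mean $\theta$ and machine $n$ has mean $\mu_m$. The event depends on the $n$th list only through its first $s$ entries $X_{n,i}$. Hence
\[
P^{(n)}(E_n)\le\E_Q[\Lambda_n\one\{T_m\in\mathcal W_k\}],\qquad\Lambda_n=\prod_{i=1}^s\frac{f_{\mu_m}(X_{n,i})}{f_{\mu_n}(X_{n,i})}.
\]
The inequality also holds for $n=m$, with $\Lambda_m=1$.

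Under $Q$ the variables $\Lambda_n$ are independent with mean one. We have $\mu_n\in[\theta/2,\theta]$, $|\mu_m-\mu_n|\le2^{1-k_m}$ and $s\le L^24^{k_m}$, so
\[
\E_Q[\Lambda_n^2]=\Big(1+\frac{(\mu_m-\mu_n)^2}{\mu_n(1-\mu_n)}\Big)^s\le e^{CL^2}.
\]
Since $H\ge c4^K$ and $p_k\ge e^{-L}$, we also have $\gamma_n\le Ce^L4^{k-K}\le Ce^L4^{-C_1L^2}$. The constants $C$ here do not depend on $C_1$. For $C_1$ large, the variance of $\Lambda=\sum_n\gamma_n\Lambda_n$ is therefore at most $e^{CL^2}\max_n\gamma_n\le e^{-L}$. From $\Lambda\le2+(\Lambda-1)^2$ we obtain
\[
y\le2q_k+e^{-L}.
\]

Put $z=-\log(2q_k+e^{-L})\le L$. If $z\ge0$, then \eqref{eq:com}, the joint convexity of $\kl$ and \eqref{eq:x} give
\[
\bar c_k\ge\kl(x,y)\ge xz-\log2\ge(1-\alpha)z-C.
\]
If $z<0$, the resulting bound on $\bar c_k$ is trivial. So the second condition in \eqref{eq:kraft} holds with $v_k=(2q_k+e^{-L})/(\alpha L^2)$.

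It remains to sum these weights. We have $e^{-L_k}/\alpha\le p_k$. The scales with a given value $L_k=L$ share the same $m$ and $Q$, and a number lies in at most $1+2\log_2L$ of their windows. Since $Q(T_m<\infty)\le\alpha$, their $q_k$ sum to at most $\alpha(1+2\log_2L)$. As $\sum_L(1+2\log_2L)/L^2<\infty$, this proves \eqref{eq:kraft}.
\end{proof}

\begin{remark}
Fix the unsafe means, and take the worst case over labelings and safe means. By Theorems \ref{thm:known} and \ref{thm:lower}, the least handicap of an admissible rule is
\[
(1-\alpha)H\ell\pm CH\log(2+\ell).
\]
For fixed $\eta\in(0,1]$, Algorithm \ref{alg:main} with $\beta=\eta\alpha$ is within a factor $1+\eta+o(1)$ of this value whenever $\ell\to\infty$ and $A=o(H\ell)$. The factor $1-\alpha$ has a precedent in Farrell's one-machine bound \cite{Farrell}, which involves the null probability of never stopping.
\end{remark}

\subsection{The additive term}

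A rule tailored to one profile does not pay $A$, but every rule pays it somewhere. The reason is that a few unsafe machines cannot be noticed as a group among many machines at the threshold. We prove this with the second-moment method of sparse detection \cite{Ingster}. We alter only an initial segment of each list, a device related to the simulator of \cite{SJR}.

\begin{theorem}\label{thm:price}
There are $c,\kappa_0>0$, depending only on $\theta$, with the following property. Let $N\ge1$ and $\kappa\ge\kappa_0$ be integers, let $0\le\epsilon<2^{1-2\kappa}$, and put $M=\lceil\log(2N)/\log\kappa\rceil$. For every admissible rule there is an integer $k\in[\kappa,2\kappa]$ such that, with $M$ machines of mean $\theta-2^{1-k}$ and $N-M$ of mean $\theta$,
\[
\overline{\Hcp}\ge cA,\qquad\text{although}\qquad H\ell\le\frac{\log(1/\alpha)}{\log\kappa}\,A .
\]
\end{theorem}

\begin{proof}
Put $B=M\log\kappa$, so that $\frac12\log(2N\kappa)\le B\le\log(2N\kappa)$. These instances have $\Ent=0$ and $H\le M4^k$, which gives the bound on $H\ell$. They also have $A\le16\cdot4^kB$. Suppose, for a small constant $c_1$, that the handicap is at most $c_14^kB$ for every $k\in[\kappa,2\kappa]$. We derive a contradiction. Terms $o(1)$ vanish as $\kappa\to\infty$, uniformly in $N$, $\alpha$, $\epsilon$ and the rule.

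Let $P_\emptyset$ be the law with all means $\theta$. Let $Y_k$ count the machines with $T_n\in\mathcal W_k:=[4^k/\log\kappa,\ 4^k\log^2\kappa]$. A number lies in at most $C\log\log\kappa$ of these windows, so we can fix $k\in[\kappa,2\kappa]$ with
\[
\E_\emptyset[Y_k]\le CN\kappa^{-1}\log\log\kappa .
\]
The event $G=\{Y_k\le N/\sqrt\kappa\}$ then has $P_\emptyset(G^c)=o(1)$.

Let $P_S$ be the law in which the machines in $S$ have mean $\theta-2^{1-k}$ and the others have mean $\theta$. Take $|S|=M$ and $n\in S$. By symmetry, $\E_S[T_n]\le c_14^k\log\kappa$. Markov's inequality and \eqref{eq:early} give $P_S(T_n\in\mathcal W_k)\ge1/2-o(1)$. We claim that some event $E$ satisfies
\begin{equation}\label{eq:E}
P_S(E)\ge1/3,\qquad P_{S\setminus\{n\}}(E)\le2/\sqrt\kappa .
\end{equation}
Given this, \eqref{eq:com} yields $Cc_1\log\kappa\ge\frac13\log(\sqrt\kappa/2)-\log2$, which is false for small $c_1$ and large $\kappa$.

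If $M=1$, take $E=\{T_n\in\mathcal W_k\}$, whose probability under $P_\emptyset$ is $\E_\emptyset[Y_k]/N$.

If $M\ge2$, then $\kappa<2N$, so $B\le2\log(2N)$ and $M\le1+\log(2N)\le N/2$. Let $s=\lceil10c_14^kB\rceil$. Let $\widetilde P_S$ be the law in which the first $s$ entries of the lists in $S$ have mean $\theta-2^{1-k}$, and all other entries have mean $\theta$. The runs under $P_S$ and $\widetilde P_S$ can be coupled to agree unless a machine in $S$ is pulled more than $s$ times. This has $P_S$-probability at most $1/10$.

Let $\widetilde P$ be the average of $\widetilde P_S$ over all $S$ of size $M$. For independent uniform sets $S,S'$ of this size,
\[
1+\chi^2(\widetilde P\,\|\,P_\emptyset)=\E\big[z^{|S\cap S'|}\big],\qquad
z=\Big(1+\frac{4^{1-k}}{\theta(1-\theta)}\Big)^s\le e^{C(c_1B+1)}\le C\sqrt N,
\]
provided $c_1$ is small. A union bound gives $P(|S\cap S'|\ge i)\le(M^2/N)^i$. Hence $\chi^2(\widetilde P\,\|\,P_\emptyset)\le\sum_{i\ge1}(zM^2/N)^i=o(1)$, and so $\widetilde P(G^c)=o(1)$. By symmetry $P_S(G^c)$ is the same for all $S$ of size $M$, and the coupling shows that it is at most $1/10+o(1)$.

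Thus $E=G\cap\{T_n\in\mathcal W_k\}$ has $P_S(E)\ge2/5-o(1)$. Under $P_{S\setminus\{n\}}$, machine $n$ is one of at least $N/2$ exchangeable machines. On $G$, at most $N/\sqrt\kappa$ of them have their testing time in $\mathcal W_k$. This proves \eqref{eq:E}.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are direct consequences of the theorems. In all three, $\epsilon=0$ and $\alpha$ is fixed.

\subsection{Example 1: A shared gap}
Let all $N$ machines have gap $2^{1-k}$, with $N\ge\log k$. Then $\Ent=0$ and $A\le CH$, so Algorithm \ref{alg:main} with $\beta=\alpha$ has handicap $O(N4^k)$. Now apply any fixed level-$\alpha$ test of power one to each machine separately. By the one-machine case of Theorem \ref{thm:price}, the handicap is at least $cN4^k\log k$ for infinitely many $k$. Pooling thus improves on every such test by an unbounded factor.

\subsection{Example 2: Many scales}
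Fix $k_1$ with $2^{-k_1}\le\theta$. For $i=1,\dots,R$, take $4^{R-i}$ machines of scale $k_1+i$. Then $\Ent=\log R+O(1)$ and $A\le CH$. As $R\to\infty$, every admissible rule has handicap at least $(1-\alpha-o(1))H\log\log N$ for some labeling. Algorithm \ref{alg:main} attains this with $\beta=\alpha/\log\log N$.

\subsection{Example 3: A few unsafe machines}
In Theorem \ref{thm:price}, take $N=\lceil e^{\log^2\kappa}\rceil$. A bound of the form proved for best-arm identification in \cite{AKL,YZZ} would give handicap $O(H\ell+4^k\log k)=O(4^k\log\kappa)$. Every admissible rule, however, incurs at least $c4^k\log^2\kappa$ for some $k\in[\kappa,2\kappa]$.

\section{Conclusions}\label{sec:conclusions}

Unsafe machines can be removed with finite expected handicap and no slack, and the least handicap has leading term $(1-\alpha)H(\log(1/\alpha)+\Ent)$. A learner who does not know the instance can approach this constant by sharing scale information between its tests. It then pays the single additive term $A$, whose order no rule can improve uniformly over instances. We have not optimized the lower-order constants or their dependence on $\theta$. It also remains open how much elapsed time is needed to reach the optimal handicap when there is no slack.

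\end{document}
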